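# Uncapacitated Smooth Routing Is NP-Hard on Decaying Stars with Lifetime Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a flood or a fire closes roads one after another, prescribed evacuation routes must be timed so that they get through without obstructing each other. Fluschnik, Pucic, and Renken proved this task NP-hard on trees without vertex capacities and with a lifetime of four time steps. We prove that, without vertex capacities, it is NP-hard already on stars with lifetime three. This lifetime is optimal: with lifetime two and no capacities, the problem is solvable in linear time on all graphs. In contrast, a single vertex capacity makes lifetime two NP-hard on trees with antiparallel arcs. For unbounded lifetime and traversal times one and two, the uncapacitated problem is also NP-hard on paths. Finally, for arbitrarily large constant lifetimes $\tau$, it is NP-hard on uncapacitated subdivided stars to tell feasible instances from those that need a head start of more than $\tau/83$ time steps.

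## 1 Introduction

An evacuation plan often fixes its routes long before anyone knows when each road will become impassable. Once these times are known, it remains to decide when each route enters each of its roads. Fluschnik, Pucic, and Renken [5] formalized this decision and showed that it is hard on trees. Their reductions for stars and paths rely on limited waiting space at the vertices. Their main theorem allows unlimited waiting space, but it uses deeper trees and four time steps. We ask how simple the network and how short the time horizon can be before the problem with unlimited waiting space becomes easy.

**The model and the decision problem.** We use the model of [5]. A *decaying graph* $\mathcal G=(V,E,A,c,\theta,d,\tau)$ is a mixed graph with edges $E$, arcs $A$, vertex capacities $c(v)\ge1$, and a *lifetime* $\tau$. Adjacent vertices are joined by one edge, one arc, or two antiparallel arcs. Every *connection* $e\in E\cup A$ has a traversal time $\theta(e)\in\{0,\dots,\tau-1\}$ and a deadline $d(e)\in\{1,\dots,\tau\}$.

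Let $\mathcal P$ be a collection of paths, each directed from its source to its sink. A *temporalization* gives each $P=(e_1,\dots,e_k)\in\mathcal P$ departure times $\pi(P,e_i)\in\{1,\dots,\tau\}$ that are *adequate*, meaning that
$$\pi(P,e_i)+\theta(e_i)\le d(e_i)\quad(i\le k),\qquad \pi(P,e_i)+\theta(e_i)\le\pi(P,e_{i+1})\quad(i<k).$$
It is *valid* if it also meets three conditions.

1. Paths using a connection in the same direction depart on it at different times.
2. Paths using an edge $e$ in opposite directions depart on it at least $\max\{1,\theta(e)\}$ time steps apart.
3. At each time step, at most $c(v)$ paths are located at a vertex $v$.

A path is located at an inner vertex from its arrival to its departure, both included. It is located at its source only when it departs, and at its sink only when it arrives. An instance is *uncapacitated* if each $c(v)$ is at least the number of paths containing $v$, so that the third condition is void.

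**Problem** (Smooth Routing in Decaying Graphs, SRDG). **Given** $I=(\mathcal G,\mathcal P)$, **decide** whether $I$ has a valid temporalization.

**Our contributions.** The main theorem of [5] (Theorem 6 there) states that SRDG is NP-hard on uncapacitated decaying trees with lifetime four. This holds even for *exogenous* trees, whose surviving connections stay connected at all times. That paper leaves open lifetimes two and three, uncapacitated stars and paths, and caterpillars with small deadlines. We answer these questions (see Table 1).

Our main result is that SRDG is NP-hard on uncapacitated decaying *stars* with lifetime *three* (Theorem 1). Stars are exogenous, and our reduction, like that of [5], uses only edges with traversal time zero. The lifetime cannot be lowered unless P = NP, because uncapacitated instances with lifetime two are solvable in linear time (Theorem 2). If one vertex has a capacity and antiparallel arcs are allowed, then lifetime two is NP-hard on trees (Theorem 3).

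For unbounded lifetime, SRDG is NP-hard on uncapacitated decaying paths with traversal times one and two (Theorem 4). Adding a dynamic program, we classify the uncapacitated problem for every constant lifetime bound and every class of trees closed under taking subtrees (Corollary 1).

| Underlying graph | Capacities | Lifetime $\le2$ | Lifetime $\le\tau_0$, fixed $\tau_0\ge3$ | Any lifetime |
|---|---|---|---|---|
| path | none | P (Thm. 2) | P [5] | NP-hard (Thm. 4) |
| tree of degree $\le\Delta$, fixed $\Delta\ge3$ | none | P (Thm. 2) | P (Thm. 5) | NP-hard (Thm. 4) |
| star, caterpillar, tree, or arbitrary | none | P (Thm. 2) | NP-hard (Thm. 1) | NP-hard |
| tree | one vertex | NP-hard (Thm. 3) | NP-hard | NP-hard |

*Table 1: The complexity of SRDG. All hard instances are exogenous decaying trees.*

We also study the optimization goal of [5], the smallest amount $d^*$ that must be added to all deadlines to make an instance feasible. On uncapacitated subdivided stars with lifetime $\tau=164K+1$, for any fixed $K\ge1$, it is NP-hard to distinguish $d^*=0$ from $d^*>\tau/83$ (Theorem 6). For uncapacitated trees, this gap is optimal up to a constant factor (Proposition 1).

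**Related work.** The closest work is [5]. Besides the main theorem, it proves NP-hardness on capacitated stars with lifetime 27, and on stars and paths with unit capacities and unbounded lifetime. We borrow its use of blocker paths, and Theorem 5 extends its dynamic program from paths to trees. Earlier hardness results on temporal paths and stars [8, 9] require routes to avoid each other at vertices.

Even, Itai, and Shamir [4] proved timetabling NP-hard with three hours, and the cyclic variable gadget in Theorem 1 is modeled on theirs. A lesson occupies its teacher and its class in the same hour, whereas a path may wait between its two edges. Our gadget has to withstand this freedom. For a common deadline and zero traversal times, our star setting is incidentor coloring, where feasibility depends only on the edge loads [11]. Solving very short scheduling problems by 2SAT, as in Theorem 2, is a known technique [4, 12].

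Disser, Klimm, and Lübbecke [3] study bidirectional traffic on a path with release dates. They prove NP-hardness for total completion time, and for makespan when specified pairs of vehicles may pass each other on a segment. Theorem 4 concerns makespan and needs neither release dates nor such pairs. Packet routing is APX-hard on trees [10]. There every link takes one time step, while Theorems 4 and 6 exploit edges that block opposing traffic for longer.

## 2 Preliminaries

A decaying graph is a *decaying tree* (star, path) if its underlying simple undirected graph is a tree (star, path). In a decaying tree, $P(u,w)$ is the path from $u$ to $w$. A *subdivided star* consists of paths, called *legs*, that share one end vertex and are otherwise disjoint. A decaying tree is *exogenous* if, for every $t$, the connections with deadline at least $t$ form a connected graph when directions and isolated vertices are ignored. This holds for all stars and whenever all deadlines are equal.

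Paths are listed explicitly in the input, whose size is $|I|$. The instance $I+k$ arises from $I$ by adding $k$ to the lifetime and to every deadline. We write $d^*(I)$ for the least integer $k\ge0$ such that $I+k$ is a yes-instance. Any two paths on a connection need different departure times, which gives the following.

**Observation 1.** *In a yes-instance, each connection belongs to at most $\tau$ paths.*

A 3SAT formula has $N$ variables and $M$ clauses of three literals each. We call its $3M$ literal positions *occurrences*; each is positive or negative. Under the Exponential Time Hypothesis (ETH), 3SAT has no $2^{o(M)}$-time algorithm [7]. In (2,2)-3SAT, each clause has three distinct variables, and each variable has exactly two positive and two negative occurrences. This variant is NP-hard [2].

## 3 Computational Complexity

We treat stars (Section 3.1), lifetime two (Section 3.2), paths (Section 3.3), and classes of trees (Section 3.4) in turn.

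### 3.1 On uncapacitated stars

**Theorem 1.** *SRDG is NP-hard on uncapacitated decaying stars with lifetime three, even if all connections are edges with traversal time zero. Under the ETH, such instances with $n$ vertices cannot be solved in $2^{o(n)}\cdot|I|^{O(1)}$ time.*

We reduce from 3SAT. Each variable is represented by paths that link some leaves into an even cycle. The paths on this cycle that start at time 3 must form one of its two perfect matchings, and this choice encodes the truth value. Each clause is the sink of three paths. One of them must arrive at time 1, which is possible only for a true literal.

**Construction 1.** Let $\phi$ be a 3SAT formula. Order the occurrences of each variable cyclically, and let $o^+$ be the successor of $o$. If $o$ is the only occurrence of its variable, then $o^+=o$.

We build an uncapacitated star with lifetime 3 whose connections are edges with traversal time 0. By the deadline of a leaf we mean that of its edge. Each clause $C$ has a leaf $y_C$ with deadline 3. Each occurrence $o$ has nine leaves:

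- $t_o,f_o,p_o,s_o,g_o,h_o$ with deadline 3;
- $t'_o,f'_o$ with deadline 2;
- $p'_o$ with deadline 1.

Let $r_o$ denote $t'_o$ if $o$ is positive and $f'_o$ if $o$ is negative. For each occurrence $o$, lying in clause $C$, add

- the *ring* paths $P(t_o,h_o)$, $P(f_o,h_o)$, $P(f_o,g_o)$, and $P(t_{o^+},g_o)$;
- the *value* paths $P(t_o,t'_o)$ and $P(f_o,f'_o)$;
- the *blocker* paths $P(p_o,p'_o)$ and $P(p_o,h_o)$;
- the *relay* path $P(s_o,r_o)$;
- the *verifier* path $P(s_o,y_C)$. ⋄

Every path $P$ has two edges. Let $\operatorname{in}(P)$ and $\operatorname{out}(P)$ be its departure times on the first and the second. No leaf is both a source and a sink, so validity takes a simple form.

**Observation 2.** *These times form a valid temporalization if and only if*

1. *every path $P$ satisfies $1\le\operatorname{in}(P)\le\operatorname{out}(P)$, and $\operatorname{out}(P)$ is at most the deadline of its sink;*
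2. *paths with the same source have different in-times;*
3. *paths with the same sink have different out-times.*

**Lemma 1.** *In every valid temporalization and for every variable $x$, we have $\operatorname{in}(P(t_o,t'_o))=2$ for all occurrences $o$ of $x$, or $\operatorname{in}(P(f_o,f'_o))=2$ for all occurrences $o$ of $x$.*

*Proof.* Let $x$ have $k$ occurrences. View each of its ring paths as a link between its source and its sink. These links form the cycle
$$t_o,\ h_o,\ f_o,\ g_o,\ t_{o^+},\ h_{o^+},\ \dots$$
on which $2k$ sources and $2k$ sinks alternate.

Each source on the cycle starts exactly three paths, so exactly one of them has in-time 3. This is not the value path, whose sink has deadline 2. Hence it is a ring path, and its out-time is also 3. No two such paths have the same sink. The ring paths with in-time 3 therefore form a perfect matching of the cycle. This matching contains $P(f_o,h_o)$ for all $o$, or it contains $P(t_o,h_o)$ for all $o$.

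Consider the first case and any occurrence $o$ of $x$. The path $P(p_o,p'_o)$ has in-time 1, so $P(p_o,h_o)$ has in-time and out-time at least 2. Exactly three paths end at $h_o$, so one of them has out-time 1. It is neither $P(p_o,h_o)$ nor $P(f_o,h_o)$. Thus $P(t_o,h_o)$ has out-time 1 and in-time 1. This leaves only in-time 2 for $P(t_o,t'_o)$.

The second case follows by exchanging $t$ and $f$ in the previous paragraph. ∎

*Proof of Theorem 1.* Construction 1 takes polynomial time. We show that $\phi$ is satisfiable exactly when the constructed instance has a valid temporalization.

(⇒) Fix a satisfying assignment. For each occurrence $o$ of a variable $x$, give each path in the following table the listed number as both its in-time and its out-time.

| Path | $x$ true | $x$ false |
|---|---|---|
| $P(t_o,h_o)$ | 3 | 1 |
| $P(f_o,h_o)$ | 1 | 3 |
| $P(f_o,g_o)$ | 3 | 2 |
| $P(t_{o^+},g_o)$ | 2 | 3 |
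| $P(t_o,t'_o)$ | 1 | 2 |
| $P(f_o,f'_o)$ | 2 | 1 |
| $P(p_o,p'_o)$ | 1 | 1 |
| $P(p_o,h_o)$ | 2 | 2 |

Each of $t_o,f_o,h_o$ sees the times 1, 2, and 3 once. The leaf $g_o$ sees 2 and 3, and $p_o$ sees 1 and 2. All deadlines are met.

If the literal at $o$ is true, then the value path ending at $r_o$ uses time 1. Give the relay path time 2 on both edges, and give the verifier path in-time 1. If the literal is false, then that value path uses time 2. Give the relay path time 1 on both edges, and give the verifier path in-time 2.

In each clause, give out-time 1 to the verifier path of one true literal. The other two verifier paths have in-time at most 2, so they can take the out-times 2 and 3. By Observation 2, the result is valid.

(⇐) Fix a valid temporalization. Set $x$ to true if $\operatorname{in}(P(f_o,f'_o))=2$ for all its occurrences $o$, and to false otherwise. By Lemma 1, a false variable has $\operatorname{in}(P(t_o,t'_o))=2$ for all its occurrences.

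Let $C$ be a clause. One of the three paths ending at $y_C$, say $P(s_o,y_C)$, has out-time 1 and hence in-time 1. The relay path $P(s_o,r_o)$ then has in-time at least 2, so its out-time is 2. Consequently, the value path ending at $r_o$ has out-time 1 and in-time 1. If $o$ is positive, this path is $P(t_o,t'_o)$, so the variable is true. If $o$ is negative, it is $P(f_o,f'_o)$, so the variable is false. In both cases $C$ is satisfied.

The star has $28M+1$ vertices, which gives the lower bound under the ETH. ∎

**Remark 1.** The exponent is optimal up to a constant factor. By Observation 1, a yes-instance on a tree with lifetime three has at most $6n$ departure times, so exhaustive search takes $2^{O(n)}\cdot|I|$ time.

### 3.2 On graphs with lifetime two

#### 3.2.1 Without capacities

**Theorem 2.** *SRDG is solvable in linear time on uncapacitated decaying graphs with lifetime at most two.*

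*Proof.* Reject if some connection belongs to more than two paths (Observation 1). Otherwise, regard each $\pi(P,e)\in\{1,2\}$ as a Boolean variable. There is one deadline condition per variable, one order condition per pair of consecutive connections of a path, and at most one disjointness condition per connection. If $\tau=1$, then the deadline conditions exclude the value 2.

Each condition involves at most two variables, so it is a conjunction of at most four clauses with at most two literals. Capacities add no condition. We obtain an equivalent 2SAT formula of linear size, which can be solved in linear time [1]. ∎

#### 3.2.2 With one capacitated vertex

**Theorem 3.** *SRDG is NP-hard on exogenous decaying trees with lifetime two in which antiparallel arcs are allowed. This holds even if all traversal times are zero and only one vertex has a capacity smaller than the number of paths.*

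We reduce from Vertex Cover on cubic graphs, which is NP-hard [6]. Each vertex of the cubic graph is represented by three paths that must reach the root of the tree simultaneously. The capacity of the root limits how many of these triples arrive at time 1.

**Construction 2.** Let a cubic graph with $m$ edges and a bound $k$ be given. An *incidence* is a pair $\iota=(v,e)$ with $v\in e$; there are $2m$ of them. Order the three incidences of each vertex cyclically, with successor $\iota^+$.

The tree has a root $z$. For each edge $e$, join a leaf $\ell_e$ to $z$ by an edge. For each incidence $\iota$, join a vertex $a_\iota$ to $z$ by two antiparallel arcs, and join leaves $u_\iota,w_\iota$ to $a_\iota$ by edges. All traversal times are 0, and the lifetime and all deadlines are 2. For $\iota=(v,e)$, add the paths
$$P_\iota=(u_\iota,a_\iota,z,a_{\iota^+},w_{\iota^+}),\qquad Z_\iota=(u_\iota,a_\iota,w_\iota),\qquad Q_\iota=(\ell_e,z,a_\iota).$$
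Set $c(z)=m+3k$, and give all other vertices capacity $|\mathcal P|$. ⋄

Each edge $\{\ell_e,z\}$ and each arc $(z,a_\iota)$ belongs to two paths, so it must be used once at each time step. A path is located at $z$ at time 1 exactly if it enters $z$ at time 1. It is located there at time 2 exactly if it leaves $z$ at time 2. This gives the following.

**Observation 3.** *Suppose a temporalization satisfies conditions 1 and 2 of validity, and $b$ of the paths $P_\iota$ enter $z$ at time 1. Then $z$ holds $m+b$ paths at time 1 and $2m$ paths at time 2.*

*Proof of Theorem 3.* We show that a vertex cover of size at most $k$ exists exactly when Construction 2 yields a yes-instance.

(⇒) Let $S$ be such a cover, and consider $\iota=(v,e)$. If $v\in S$, then $P_\iota$ uses time 1 throughout, $Z_\iota$ uses time 2 throughout, and $Q_\iota$ leaves $z$ at time 2. If $v\notin S$, exchange the times 1 and 2 in this rule. For each edge $e$, choose an endpoint $v\in S$. Let $Q_{(v,e)}$ enter $z$ at time 2, and let the other path from $\ell_e$ enter at time 1.

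These times are adequate. Since $\iota$ and $\iota^+$ belong to the same vertex, no connection is used twice at the same time. As the graph is cubic, $m\le3|S|\le3k$. Hence both loads at $z$, namely $m+3|S|$ and $2m$, are at most $c(z)$.

(⇐) Fix a valid temporalization, and suppose that $P_\iota$ enters $z$ at time 2. Then it uses $\{a_{\iota^+},w_{\iota^+}\}$ at time 2, so $Z_{\iota^+}$ uses both of its edges at time 1. Thus $P_{\iota^+}$ starts at time 2 and enters $z$ at time 2. It follows that the three paths $P_\iota$ of any vertex enter $z$ simultaneously.

Let $S$ be the set of vertices whose paths enter at time 1. Observation 3 gives $m+3|S|\le c(z)$, so $|S|\le k$. For each edge $e$, some $Q_\iota$ with $\iota=(v,e)$ enters $z$ at time 2 and therefore uses $(z,a_\iota)$ at time 2. The other path on this arc is $P_{\iota'}$ for an incidence $\iota'$ of $v$. It leaves $z$ at time 1, so $v\in S$. Hence $S$ is a vertex cover. ∎

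### 3.3 On uncapacitated paths

**Theorem 4.** *With unbounded lifetime, SRDG is NP-hard on uncapacitated, exogenous decaying paths. This holds even if all connections are edges with traversal time one or two and all deadlines are equal.*

We reduce from (2,2)-3SAT. Every route has so little spare time that two opposing routes can pass each other only within a short stretch, and different pairs get different stretches. Passing at a vertex costs nothing. By omitting one vertex from a stretch, we forbid one particular difference between the delays of the two routes. We describe the reduction for subdivided stars and with a scaling factor $K$, since Section 4 needs this generality.

Let $\phi$ be a (2,2)-3SAT formula. We introduce a *job* $X_x$ for each variable $x$, a job $L_o$ for each occurrence $o$, and a job $Y_C$ for each clause $C$. Their *slacks* are $\sigma(X_x)=\sigma(L_o)=1$ and $\sigma(Y_C)=2$.

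A *layout* of range $R$ gives each job $J$ an *entry leg*, a different *exit leg*, and a *rank* $\rho(J)\in\{1,\dots,R\}$. A *meeting* on a leg $\ell$ is a pair $(J,J')$ such that $\ell$ is the exit leg of $J$ and the entry leg of $J'$, and $\rho(J)<\rho(J')$. Its *gap* is $\rho(J')-\rho(J)$. A layout must satisfy the following.

- **(L1)** Jobs using a common leg have different ranks.
- **(L2)** Different meetings on the same leg have different gaps.
- **(L3)** If $o$ is an occurrence of $x$ in $C$, then $(X_x,L_o)$ and $(L_o,Y_C)$ are meetings.
- **(L4)** If $o$ is a positive and $o'$ a negative occurrence of the same variable, then $\rho(L_o)<\rho(L_{o'})$.

**Construction 3.** Let $\phi$, a layout of range $R$, and an integer $K\ge1$ be given. By (L1) and (L3), the jobs of the three occurrences in a clause have different ranks. Number these occurrences $k(o)=0,1,2$ by increasing rank. Call the meetings in (L3) *marked*, and give them the *shifts*
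$$s(X_x,L_o)=\begin{cases}0&\text{if $o$ is positive,}\\-1&\text{if $o$ is negative,}\end{cases}\qquad\qquad s(L_o,Y_C)=k(o)-1.$$

*Graph.* Each leg starts out as the points $0,1,\dots,12R$, where point 0 is the common center. For each marked meeting on the leg, with gap $g$ and shift $s$, delete the point $4g+s$. The remaining points are the vertices. Join consecutive vertices $p<q$ of a leg by an edge with traversal time $K(q-p)$.

Since $|s|\le1$, the deleted points lie between $3$ and $4R-3$. By (L2), those on one leg are at least two apart and appear in the order of their gaps. So each marked meeting has its own *long edge* $\{4g+s-1,4g+s+1\}$ with traversal time $2K$. All other edges have traversal time $K$.

Let $H=16R+4$. The lifetime and all deadlines are $\tau=KH+1$, and the instance is uncapacitated.

*Paths.* Let $T(J)=4R+8\rho(J)$. The path of job $J$, also called $J$, runs from point $T(J)$ of its entry leg through the center to point $H-2\sigma(J)-T(J)$ of its exit leg. Both points lie between $4R$ and $12R$. Hence they are vertices, and $J$ contains all long edges of its two legs. Call the resulting instance $I$. ⋄

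Suppose $J$ starts at time 1 and never waits. It then departs on an edge $\{p,q\}$ with $p<q$ at time $1+K(T(J)-q)$ when moving inward, and at time $1+K(T(J)+p)$ when moving outward. It reaches its sink at time $\tau-2K\sigma(J)$.

For arbitrary departure times, let the *delay* $\delta(J,e)$ be $\pi(J,e)$ minus this earliest departure time. Adequacy in $I+b$ says exactly that the delays of each job $J$ are nondecreasing along its path and lie between $0$ and $2K\sigma(J)+b$. If $J$ uses $e=\{p,q\}$ outward and $J'$ uses it inward, then
$$\pi(J',e)-\pi(J,e)=K\bigl(8(\rho(J')-\rho(J))-p-q\bigr)+\delta(J',e)-\delta(J,e).\tag{1}$$

**Lemma 2.** *If $\phi$ is satisfiable, then $I$ is a yes-instance.*

*Proof.* Fix a satisfying assignment. Let $\alpha(X_x)$ be 1 if $x$ is true and 0 otherwise. Let $\alpha(L_o)$ be 0 if the literal at $o$ is true and 1 otherwise. Let $\alpha(Y_C)$ be the largest number $k(o)$ of a true literal in $C$. Then $0\le\alpha(J)\le\sigma(J)$ for all $J$. We first check that
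$$\alpha(J')-\alpha(J)\ne s(J,J')\quad\text{for every marked meeting }(J,J').\tag{2}$$

For $(X_x,L_o)$, the difference is $\pm1$ if $o$ is positive and $0$ if $o$ is negative, so (2) holds. For $(L_o,Y_C)$, the shift is $k(o)-1$. Writing $k^*=\alpha(Y_C)$, there are three cases.

- If $k(o)>k^*$, the difference is $k^*-1<k(o)-1$.
- If $k(o)=k^*$, the difference is $k^*\ne k(o)-1$.
- If $k(o)<k^*$, the difference is at least $k^*-1>k(o)-1$.

Now give each job $J$ the constant delay $2K\alpha(J)$. This is adequate. By (L1), jobs using an edge in the same direction depart on it at least $8K-4K>0$ time steps apart.

Suppose $J$ uses $\{p,q\}$ outward and $J'$ uses it inward, where $p<q$. Put $g=\rho(J')-\rho(J)$ and $\xi=4g+\alpha(J')-\alpha(J)$. By (1), their departure times differ by $K|2\xi-p-q|$. This is at least the traversal time $K(q-p)$ unless $p<\xi<q$.

In that case, $\xi$ is the deleted point $4g'+s'$ of a marked meeting on this leg. Since $|\alpha(J')-\alpha(J)|\le2$ and $|s'|\le1$, we get $g=g'\ge1$. So $(J,J')$ is a meeting, and by (L2) it is that marked meeting. But then $\alpha(J')-\alpha(J)=s'$, contrary to (2). ∎

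**Lemma 3.** *If $I+(2K-1)$ is a yes-instance, then $\phi$ is satisfiable.*

*Proof.* Fix a valid temporalization, and define the *level* of $J$ on $e$ as $\lambda(J,e)=\lfloor\delta(J,e)/(2K)\rfloor$. The levels of $J$ are nondecreasing along its path and lie in $\{0,\dots,\sigma(J)\}$.

Let $e=\{p,q\}$ be the long edge of a marked meeting $(J,J')$ with gap $g$ and shift $s$. Then $p+q=8g+2s$, so (1) and validity give
$$|\delta(J',e)-\delta(J,e)-2Ks|\ge2K.$$
If the two levels differed by exactly $s$, the left side would be at most $2K-1$. Hence
$$\lambda(J',e)-\lambda(J,e)\ne s.\tag{3}$$

Call an occurrence $o$ in a clause $C$ *early* if $L_o$ has level 0 on the long edge of $(L_o,Y_C)$. This edge lies on the exit leg of $L_o$. So the job of an early occurrence also has level 0 on its entire entry leg.

*Every clause has an early occurrence.* Suppose $C$ has none. The job $Y_C$ passes the long edges of its three marked meetings while moving inward. It therefore passes them by decreasing gap, that is, in the order $k(o)=0,1,2$. On each of them $L_o$ has level 1, so by (3) the level of $Y_C$ differs from $k(o)$. As its levels never decrease, they are at least 1, 2, and 3 on these edges. This contradicts $\sigma(Y_C)=2$.

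*No variable $x$ has both an early positive occurrence $o$ and an early negative occurrence $o'$.* Suppose otherwise. On the long edge of $(X_x,L_o)$, the job $L_o$ has level 0, so $X_x$ has level 1 by (3). The job $X_x$ moves outward on this leg, so by (L4) it passes the long edge of $(X_x,L_{o'})$ later, still with level 1. There $L_{o'}$ has level 0. The difference of the levels is $-1=s(X_x,L_{o'})$, contradicting (3).

Thus some assignment makes the literals at all early occurrences true, and it satisfies $\phi$. ∎

**Lemma 4.** *In polynomial time, one can compute*

1. *a layout with two legs and range $3M^2+M$;*
2. *a layout of range 10.*

*Proof.* (1) The jobs $L_o$ enter on leg 1 and exit on leg 2. All other jobs enter on leg 2 and exit on leg 1. Number the variables $x_1,\dots,x_N$, the clauses $C_1,\dots,C_M$, and the occurrences $o_1,\dots,o_{3M}$, listing the positive occurrences first. Set
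$$\rho(X_{x_i})=i,\qquad\rho(L_{o_t})=Mt,\qquad\rho(Y_{C_j})=3M^2+j.$$
Since $4N=3M$, we have $N<M$, so all ranks differ. The meetings on leg 1 are the pairs $(X_{x_i},L_{o_t})$, and their gaps $Mt-i$ are distinct. The meetings on leg 2 are the pairs $(L_{o_t},Y_{C_j})$, and their gaps $3M^2-Mt+j$ are distinct. Conditions (L1)–(L4) follow.

(2) Create two new legs for each job $X_x$ and each job $Y_C$. For an occurrence $o$ of $x$ in $C$, let $L_o$ enter on the exit leg of $X_x$ and exit on the entry leg of $Y_C$. Give rank 1 to all $X_x$ and rank 10 to all $Y_C$.

Choose the ranks of the jobs $L_o$ one at a time, from $\{2,\dots,5\}$ if $o$ is positive and from $\{6,\dots,9\}$ if $o$ is negative. Avoid the ranks of the other two occurrences in the clause and of the other occurrence of the same literal. At most three of the four values are excluded, so this succeeds. Conditions (L1), (L3), and (L4) hold by construction. All meetings on a leg share one job $X_x$ or $Y_C$, so (L2) follows from (L1). ∎

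*Proof of Theorem 4.* Apply Construction 3 with $K=1$ and the first layout of Lemma 4. A subdivided star with two legs is a path, and this one has $O(M^2)$ vertices. Its traversal times are 1 and 2, and its deadlines are equal.

(⇒) If $\phi$ is satisfiable, then $I$ is a yes-instance by Lemma 2.

(⇐) If $I$ is a yes-instance, then so is $I+1$, and $\phi$ is satisfiable by Lemma 3. ∎

### 3.4 On classes of trees

Theorem 1 uses a vertex of large degree, and Theorem 4 uses a large lifetime. Hardness on trees requires one of the two.

**Theorem 5.** *On decaying trees with maximum degree $\Delta$ and arbitrary capacities, SRDG is solvable in $(2\tau)^{O(\tau\Delta)}\cdot|I|$ time.*

*Proof.* Reject if some connection belongs to more than $\tau$ paths. A *local schedule* at a vertex $v$ fixes $\pi(P,e)$ for all connections $e$ incident with $v$ and all paths $P$ containing $e$. There are at most $2\Delta\tau$ such pairs, and hence at most $\tau^{2\Delta\tau}$ local schedules.

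Each adequacy, disjointness, or capacity condition involves only connections incident with a single vertex. At each vertex, discard the local schedules that violate such a condition. A valid temporalization is then the same as a choice of one remaining local schedule per vertex such that adjacent vertices agree on the connections between them.

Root the tree and process it from the leaves upward. Keep a local schedule at $v$ if every child of $v$ has a kept local schedule that agrees with it. By induction, the kept schedules are those that extend to the whole subtree of $v$. Accept if the root keeps one. For each pair of adjacent vertices, we compare at most $\tau^{4\Delta\tau}$ pairs of schedules. ∎

**Corollary 1.** *Let $\mathcal T$ be a class of trees closed under isomorphism and taking subtrees. Consider SRDG on uncapacitated, exogenous decaying trees whose underlying tree is in $\mathcal T$.*

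1. *For lifetimes at most a constant $\tau_0$, the problem is solvable in linear time if $\tau_0\le2$ or if $\mathcal T$ has bounded degree. Otherwise it is NP-hard.*
2. *For unbounded lifetime, it is NP-hard whenever $\mathcal T$ contains arbitrarily large trees.*

*Proof.* The algorithms are those of Theorems 2 and 5. If $\mathcal T$ has unbounded degree, then it contains all stars, and Theorem 1 applies. If it has bounded degree but arbitrarily large members, then it contains all paths, and Theorem 4 applies. ∎

## 4 The Optimization Goal

Theorem 1 shows that it is hard to distinguish $d^*=0$ from $d^*\ge1$. This leaves the hope that a small additional head start makes schedules easy to find. Once positive traversal times are allowed, it does not.

**Theorem 6.** *The following tasks are NP-hard, even on uncapacitated instances in which all connections are edges and all deadlines equal $\tau$.*

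1. *For every fixed integer $K\ge1$, distinguishing $d^*=0$ from $d^*\ge2K$ on decaying subdivided stars with lifetime $\tau=164K+1$. Here $2K>\tau/83$.*
2. *For every fixed $\varepsilon>0$, distinguishing $d^*=0$ from $d^*>\tau^{1-\varepsilon}$ on decaying paths whose lifetime is polynomial in the number of vertices.*

*Proof.* By Lemmas 2 and 3, Construction 3 gives $d^*(I)=0$ if $\phi$ is satisfiable and $d^*(I)\ge2K$ otherwise.

For the first claim, use the layout of range 10, for which $H=164$.

For the second, use the layout with two legs, for which $H=O(M^2)$, and set $K=H^{\lceil1/\varepsilon\rceil}$. Then $\tau\le2KH$ and $\tau^\varepsilon>K^\varepsilon\ge H$. Hence $\tau^{1-\varepsilon}<2K$. ∎

The linear gap in the first claim is optimal up to its constant. To show this, we route first towards a root and then away from it, a standard device in packet routing on trees (see [10]).

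**Proposition 1.** *Given an instance $I$ on an uncapacitated decaying tree, one can in polynomial time either conclude that $d^*(I)>0$ or compute a valid temporalization of $I+4\tau$.*

*Proof.* If some connection belongs to more than $\tau$ paths, or some path has total traversal time at least $\tau$, then $d^*(I)>0$. Otherwise, root the tree and split each path into an ascending part followed by a descending part. Ignore empty parts.

Process the ascending parts by nondecreasing depth of their top vertices, and route each without waiting. Any earlier part that shares a connection with the current part contains the current part's top connection. So there are at most $\tau-1$ such parts. Each excludes at most one starting time, because two parts that never wait keep a constant time difference along their common subpath. We can therefore choose a starting time in $\{1,\dots,\tau\}$. All ascending parts finish by time $2\tau-1$.

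Treat the descending parts in the same way, with starting times in $\{2\tau,\dots,3\tau-1\}$. They finish by time $4\tau-2$, within all extended deadlines. If two paths use an edge in opposite directions, then the ascending one leaves it strictly before the descending one enters it. The temporalization is thus valid. ∎

## 5 Epilogue

Without vertex capacities, smooth routing is solvable in linear time on all graphs for lifetime two, and it is NP-hard on stars from lifetime three on. For unbounded lifetime, it is NP-hard on paths as well.

Several questions remain. Our reduction for paths needs positive traversal times, and we do not know the complexity of uncapacitated decaying paths when all traversal times are zero. Theorem 6 uses long edges, so it does not decide whether $d^*$ can be approximated within an additive constant on uncapacitated stars with zero traversal times. Finally, the constants $1/83$ in Theorem 6 and $4$ in Proposition 1 are far apart.
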